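# The Exact Coverage Cost of Averaging Conformity Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal prediction turns a fixed score into prediction sets with guaranteed coverage. The guarantee is lost when the score is a weighted average of $d$ scores and the weights minimize set size on the $n$ calibration points. Existing analyses bound the loss by about $\sqrt{d/n}$. We determine the loss itself. Under regularity conditions, its exact order is $(d/n)^{2/3}$ throughout the range $d=o(n)$. We identify the leading constant for fixed $d$, and in a signal-plus-noise model with $d\to\infty$ we obtain it in closed form from the ground state of a spherical spin glass. To first order, the smaller sets produced by data reuse are explained entirely by undercoverage, since an uneven data split is equally efficient and is valid. In well-specified classification, tuning on unlabeled test features worsens both coverage and efficiency. We also give a data-driven correction that removes the leading coverage loss.

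## 1 Introduction

Conformal prediction (Vovk et al., 2005) covers a new label with probability at least $1-\alpha$, whichever conformity score is used. The size of the sets depends heavily on the score, so it is natural to learn the score from data. Yang and Kuchibhotla (2025) select the best of several scores, and Luo and Zhou (2024) optimize over their weighted averages.

Luo and Zhou compare four ways to use the data. Validity First Conformal Prediction (VFCP) tunes and calibrates on separate samples. Efficiency First Conformal Prediction (EFCP) uses one sample for both. The two data leakage variants, DLCP and DLCP+, also tune on the test features. Vapnik–Chervonenkis (VC) theory gives all four methods error bounds of order $\sqrt{d\log n/n}$. Such bounds cannot say whether coverage is really lost, how much is lost, or which method to prefer. We answer these questions in three parts.

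1. **The Law of the Coverage Loss:** EFCP, DLCP and DLCP+ all undercover, by an amount of exact order $(d/n)^{2/3}$, whenever $d=o(n)$. If the scores are noisy versions of a common score and $d\to\infty$, the coverage of EFCP is
$$1-\alpha-(3+o(1))\Big(\frac{f}{2\pi\gamma}\Big)^{1/3}\Big(\frac{(1-\lambda)d}{n}\Big)^{2/3}.$$
Here $f$ is the density of the true label's common score at the optimal threshold, $\lambda$ is the chance that a label at that threshold is correct, and $\gamma$ is the logarithmic slope of that chance.

2. **An Exact Comparison of Splitting Strategies:** For EFCP in well-specified problems, the lost coverage, the apparent saving in size and the true excess size stand in the ratio $4:3:1$, in every dimension. In classification, leaking test features increases both the loss and the true excess.

3. **Two Repairs:** VFCP with a small calibration fraction matches the true efficiency of EFCP. Alternatively, two extra fits remove the leading coverage loss of EFCP.

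The main difficulty is that the objective is discontinuous and its dimension grows, so weak convergence is unavailable. We approximate only the *value* of the optimization problem by that of a Gaussian field, and recover the coverage by perturbing the objective.

Section 2 describes the methods and Section 3 states the theory. Sections 4 and 5 discuss related work and open problems. The proofs are in the appendices.

## 2 Methodology

### 2.1 Conformal Prediction with Averaged Scores

Set size is measured by a measure $\mu$ of total mass $K<\infty$ on the labels. Let $\iota$ be the mass of one label. In classification, $\mu$ is counting measure and $\iota=1$. In regression on a bounded interval, $\mu$ is Lebesgue measure and $\iota=0$.

A set $A$ of pairs $(x,y)$ has coverage and expected size
$$P(A)=\mathbb P\{(X,Y)\in A\},\qquad \nu(A)=\mathbb E\,\mu\{y:(X,y)\in A\}.$$
There are $n$ training points and $m$ test points, all i.i.d. The subscripts $\mathrm{tr}$ and $\mathrm{te}$ denote empirical versions on these samples.

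We are given scores $s(x,y)\in\mathbb R^d$, $d\ge2$, and a set $\mathcal W$ of weight vectors summing to one. Put $k=\lceil(n+1)(1-\alpha)\rceil$ and
$$\hat A_w=\{(x,y):\langle w,s(x,y)\rangle\ge \hat q_w\},$$
where $\hat q_w$ is the $k$-th largest weighted score in the training sample.

### 2.2 Data Splitting

For a leakage share $\ell\in[0,1]$, let $\hat w$ minimize
$$(1-\ell)\,\nu_{\rm tr}(\hat A_w)+\ell\,\nu_{\rm te}(\hat A_w)\tag{1}$$
over $\mathcal W$ to within $1/n$, and output $\hat A=\hat A_{\hat w}$. The four methods of Luo and Zhou are:

- (a) **EFCP:** $\ell=0$.
- (b) **DLCP:** $\ell=1$.
- (c) **DLCP+:** $\ell=m/(n+m)$.
- (d) **VFCP:** run EFCP on $n_1$ training points, then recompute the conformal threshold on the other $n_3=n-n_1$.

Minimizers and suprema are assumed measurable.

### 2.3 A Corrected Threshold

Write $p=d-1$, and take $n$ even for the following procedure.

**Algorithm 1 (Corrected EFCP).**

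1. Run EFCP on each half of the training sample and record its coverage on the other half. Let $\bar c$ be the average of the two values.
2. Set $\hat\Delta=2^{-2/3}(1-\alpha-\bar c)$, clipped to $[-\sqrt{p/n},\sqrt{p/n}]$.
3. Compute $\hat w$ by EFCP on the whole training sample, and threshold at rank $k+\lceil n\hat\Delta\rceil$.

## 3 Theoretical Analysis

### 3.1 Overview of the Results

Let $w^*$ minimize expected size at population coverage $1-\alpha$, and let $L^*$ be the minimum. Let $\kappa$ be the derivative of size with respect to coverage at this optimum.

**Validity:** We study the coverage loss
$$\Delta=1-\alpha-\mathbb E P_{\rm te}(\hat A).$$

**Efficiency:** Even the oracle saves about $\kappa\Delta$ in size by giving up $\Delta$ in coverage. We therefore study the excess size at matched coverage,
$$\mathcal E=\mathbb E\nu_{\rm te}(\hat A)-L^*+\kappa\Delta.$$

Throughout, $\alpha$ and $K$ are fixed, $n\to\infty$, $n/m$ is bounded, and
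$$\rho=(p/n)^{1/3}\to0.$$
The model, meaning the distribution, the scores and $\mathcal W$, may change with $n$. Positive constants $c,C,\delta_0$ do not depend on $n$.

### 3.2 Regularity Conditions

Parametrize $\mathcal W$ affinely by $t\in T\subseteq\mathbb R^p$, with $t=0$ at $w^*$, and assume that $T$ contains the ball of radius $\delta_0$. Write $s_t$ for the weighted score.

**(C0) Identification.** Each $s_t(X,Y)$ has a continuous law. For $|u|\le\delta_0$, exactly one threshold gives coverage $1-\alpha+u$. Call the resulting set $A_\theta$, where $\theta=(t,u)$, and put $L(t,u)=\nu(A_\theta)$. For every $\delta>0$ there is $\eta>0$, independent of $n$, such that $L(t,u)\ge L^*+\eta$ when $\|t\|\ge\delta$ and $|u|\le\eta$.

**(C1) Curvature.** For $\|t\|,|u|\le\delta_0$,
$$L(t,u)=L^*+\kappa u+Q(t)+o(\|t\|^2)+O(|u|\|t\|+u^2).$$
Here $Q$ is a quadratic form with eigenvalues in $[c,C]$, and $\iota+c\le\kappa\le C$.

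**(C2) Continuity.** $(P+\nu)(A_\theta\triangle A_{\theta'})\le C\|\theta-\theta'\|$ for $\|\theta\|,\|\theta'\|\le\delta_0$.

**(C3) Boundary fluctuations.** Let
$$D(\theta)=\mathbf 1\{(X,Y)\in A_\theta\},\qquad \bar D(\theta)=\mu\{y\ne Y:(X,y)\in A_\theta\},$$
and abbreviate $(t,0)$ to $t$. Uniformly over $\|t\|,\|t'\|\le\delta\to0$, the vector $(D(t)-D(t'),\ \bar D(t)-\bar D(t'))$ has covariance matrix
$$\operatorname{diag}\{a(t-t'),\ \bar a(t-t')\}+o(\delta).$$
Each of $a,\bar a$ has the form $t\mapsto\int|\langle t,z\rangle|\,\Pi(dz)$ for some measure $\Pi$. Moreover $a(t)\ge c\|t\|$ and $(a+\bar a)(t)\le C\|t\|$.

The remainders in (C1) and (C3) are uniform in $n$.

We call the model **balanced** if $\bar a=\iota(\kappa-1)a$. In classification, this expresses correct specification at the boundary: a label on the boundary of $A_0$ is correct with probability $1/\kappa$, whatever its individual scores. In regression, it holds whenever the set length is Lipschitz in $t$, because then $\bar a=0$.

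**Example 1 (a fixed smooth classification model, possibly misspecified).** Assume (C0), and write $s_t=U+\langle t,V\rangle$, with optimal threshold $q^*$. Suppose that:

- $V$ is bounded and, under $P$, is not confined to an affine hyperplane;
- under both $P$ and $\nu-P$, the conditional densities of $U$ given $V$ are positive at $q^*$ and uniformly bounded in $C^2$ near $q^*$;
- each pair $(U(X,y),U(X,y'))$, $y\ne y'$, has a bounded density near $(q^*,q^*)$;
- the Hessian of $L(\cdot,0)$ at $0$ is nonsingular.

**Example 2 (signal plus noise in classification, any $d$).** Let $\mathcal W=\{w:\sum_j w_j=1\}$ and
$$s_j(x,y)=U(x,y)+\langle z_j,V(x,y)\rangle,$$
where $z_1,\dots,z_d\in\mathbb R^p$ are affinely independent. The pair $(Y,U(X,\cdot))$ has a fixed law and is independent of $V(X,\cdot)$. Every $V(X,y)$ is distributed as a vector $V$ with independent coordinates of mean $0$, variance $1$ and third absolute moment at most $C$.

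Let $f$ be the density of $U(X,Y)$, and let $g$ be the sum over $y$ of the densities of $U(X,y)$. Assume that $f$ and $g$ are positive and bounded with two bounded derivatives, that $(f/g)'>0$, and that each pair $(U(X,y),U(X,y'))$, $y\neq y'$, has a bounded density. Define $q^*$ by $\int_{q^*}^\infty f=1-\alpha$, and put $\gamma=(\log(f/g))'(q^*)$.

**Proposition 1.** *Both examples satisfy (C0)–(C3). Example 2 is balanced, and with $t=\sum_j w_jz_j$,*
$$\kappa=\frac{g(q^*)}{f(q^*)},\qquad Q(t)=\tfrac12\kappa\gamma f(q^*)\|t\|^2,\qquad a(t)=f(q^*)\,\mathbb E|\langle t,V\rangle|.$$

Conditions (C0)–(C3) are assumed from now on.

### 3.3 Results by Gaussian Approximation

The *variogram* of a random field $S$ is $\operatorname{Var}(S(t)-S(t'))$. Let $W,\bar W$ be independent, centered, continuous Gaussian fields on $\mathbb R^p$ that vanish at $0$, with variograms $a(t-t')$ and $\bar a(t-t')$. Such a field is obtained by integrating white noise of intensity $\Pi(dz)\,dr$ over $r$ from $0$ to $\langle t,z\rangle$. Define
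$$\mathsf M(v,\bar v)=\mathbb E\sup_{t\in\mathbb R^p}\big\{\sqrt v\,W(t)+\sqrt{\bar v}\,\bar W(t)-Q(t)\big\}.$$

Let $G_{\rm tr}(\theta)$ and $\bar G_{\rm tr}(\theta)$ be the centered training averages of $D(\theta)-D(0)$ and $\bar D(\theta)-\bar D(0)$. Define $G_{\rm te}$ and $\bar G_{\rm te}$ in the same way.

**Lemma 1.** *Let $S=b_1G_{\rm tr}+\bar b_1\bar G_{\rm tr}+b_2G_{\rm te}+\bar b_2\bar G_{\rm te}$, with bounded deterministic coefficients. Put $v_S=b_1^2+\frac nm b_2^2$ and $\bar v_S=\bar b_1^2+\frac nm\bar b_2^2$. If $\rho\ll\delta_n\to0$ and $h\in[\frac12,2]$, then*
$$\mathbb E\sup_{\|t\|\le\delta_n}\{S(t)-hQ(t)\}=h^{-1/3}n^{-2/3}\,\mathsf M(v_S,\bar v_S)+o(\rho^2).$$
*If $p\to\infty$, the supremum differs from its mean by $o(\rho^2)$ in $L^1$.*

The proof is in Appendix A. The only restriction on the dimension is $p=o(n)$.

### 3.4 Coverage and Size of EFCP, DLCP and DLCP+

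The splitting strategy enters through three numbers:
$$v=(\kappa-\iota+\iota\ell)^2+\iota\ell^2\frac nm,\qquad \bar v=(1-\ell)^2+\ell^2\frac nm,\qquad \chi=\kappa-\iota+\iota\ell\Big(1+\frac nm\Big).$$

**Theorem 1.** *Let $\ell\in[0,1]$, possibly depending on $n$.*

*(a) For all large $n$,*
$$c\,(d/n)^{2/3}\le\Delta\le C\,(d/n)^{2/3}.$$

*(b) If $\ell=0$ or the model is balanced, then $\mathcal E\sim\frac13n^{-2/3}\mathsf M(v,\bar v)\asymp(d/n)^{2/3}$.*

*(c) If the model is fixed and $(\ell,n/m)$ converges, then*
$$n^{2/3}\Delta\to\chi v^{-1/2}\,\mathbb EW(\tau).$$
*Here $v,\bar v,\chi$ take their limiting values and $\tau$ maximizes $\sqrt vW+\sqrt{\bar v}\bar W-Q$.*

In a balanced model, a single scale governs all the methods. Put
$$\lambda=\iota/\kappa,\qquad e_n=\tfrac13\kappa^{1/3}n^{-2/3}\mathsf M(1,0).$$

**Theorem 2.** *Suppose the model is balanced, and let*
$$\omega=1-\lambda+\lambda\ell^2\Big(1+\frac nm\Big),\qquad \omega'=1-\lambda+\lambda\ell\Big(1+\frac nm\Big).$$
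*Then*
$$\Delta\sim4\,\omega'\omega^{-1/3}e_n,\qquad \mathcal E\sim\kappa\,\omega^{2/3}e_n.$$
*If $d\to\infty$, the realized coverage satisfies $P_{\rm te}(\hat A)=1-\alpha-(1+o_P(1))\Delta+O_P(n^{-1/2})$.*

For the three named methods, the leading terms are as follows.

| Method | $\Delta/(4e_n)$ | $\mathcal E/(\kappa e_n)$ |
|---|---|---|
| EFCP | $(1-\lambda)^{2/3}$ | $(1-\lambda)^{2/3}$ |
| DLCP+ | $\big(1-\frac{\lambda n}{n+m}\big)^{-1/3}$ | $\big(1-\frac{\lambda n}{n+m}\big)^{2/3}$ |
| DLCP | $\big(1+\frac{\lambda n}m\big)^{2/3}$ | $\big(1+\frac{\lambda n}m\big)^{2/3}$ |

With many scores, the scale has a closed form that does not depend on the noise distribution.

**Theorem 3.** *In Example 2, if $d\to\infty$ and $d/n\to0$, then*
$$4e_n\sim3\Big(\frac{f(q^*)}{2\pi\gamma}\Big)^{1/3}\Big(\frac dn\Big)^{2/3}.$$

### 3.5 Coverage and Size of VFCP and Corrected EFCP

**Theorem 4.** *Let $\mathcal E_{\rm EF}$ be the excess size of EFCP on all $n$ training points.*

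*(a) If $n_1\ge cn$ and $n_3\rho^2\to\infty$, then VFCP has $-O(1/n_3)\le\Delta\le0$ and $\mathcal E\sim(n/n_1)^{2/3}\mathcal E_{\rm EF}$.*

*(b) If the model is fixed or balanced, then Algorithm 1 has $\Delta=o((d/n)^{2/3})$ and $\mathcal E\sim\mathcal E_{\rm EF}$.*

The theorems are proved in Appendices B and C.

### 3.6 Conclusion of Theoretical Results

In a balanced model, EFCP satisfies
$$\kappa\Delta\ :\ \big(L^*-\mathbb E\nu_{\rm te}(\hat A)\big)\ :\ \mathcal E\ \longrightarrow\ 4:3:1.$$
Its sets are three units smaller than the oracle's because it gives up four units of coverage. Undercoverage accounts for a fraction $4/(3+2^{2/3})\approx87\%$ of its size advantage over VFCP with an even split. Against VFCP with $n_3=\lceil n^{5/6}\rceil$, it accounts for all of the advantage.

In balanced classification, $\ell>0$ gives $\omega'\ge\omega>1-\lambda$. Leakage thus increases both $\Delta$ and $\mathcal E$, even when $m/n\to\infty$. In balanced regression, $\lambda=0$ and leakage has no first-order effect.

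Finally, by Theorem 1(a), the coverage loss is negligible against the usual $n^{-1/2}$ calibration noise exactly when $d=o(n^{1/4})$.

## 4 Related Work

Yang and Kuchibhotla (2025), Bai et al. (2022), Luo and Zhou (2024) and Zeng et al. (2025) bound the effect of tuning through uniform convergence. Their bounds need fewer assumptions than ours, but are upper bounds of square-root order. Wu et al. (2026) compare shared and split calibration asymptotically for finite libraries of scores. Liang et al. (2024) and Hegazy et al. (2025) change the selection rule to restore validity. The closest exact undercoverage law that we know is that of Bai et al. (2021) for linear quantile regression, where the objective is convex and the loss has order $d/n$.

For fixed $d$, the $n^{-1/3}$ scale of $\hat w$ belongs to the cube-root theory of Kim and Pollard (1990). The relation between the maximum and the drift at the maximizer, which gives our factor $1/3$, is known for one-dimensional Brownian motion; see Janson (2013). For the related maximum score estimator in growing dimension, Mukherjee et al. (2021) obtain rates up to logarithmic factors. We know of no earlier sharp constant for a cube-root problem over the whole range $1\ll d\ll n$.

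Applying Lindeberg's method to a smoothed maximum is an idea from spin glass universality (Carmona and Hu, 2006). Dembo et al. (2017) similarly reduce a combinatorial optimum to a spin glass ground state. The link between isotropic fields and spherical spin glasses appears in Fyodorov and Sommers (2007) and Klimovsky (2012). We use the ground state formula of Chen and Sen (2017) and Jagannath and Tobasco (2017). Our minimizer has the form of Chen and Sen's full replica symmetry breaking solution.

## 5 Conclusion and Discussion

Tuning a weighted score on its calibration data costs coverage of order $(d/n)^{2/3}$. The constants rank the four splitting strategies and show how to repair the loss. The results are asymptotic, and we report no experiments. Two directions remain open.

1. **Boundary Optima and Grids:** We assume an interior, nondegenerate optimum and near-exact minimization. Optima on a face of the simplex and coarse grids need separate treatment.
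2. **Proportional Dimension:** When $d/n$ has a positive limit, the Gaussian approximation error is no longer negligible, and we do not know the limiting coverage.

## Appendix A. Proof of Lemma 1

### A.1 Oscillation Bounds

We use two known facts.

**(F1)** Let a class of functions be bounded by $1$, with second moments at most $\sigma^2\le1$ and uniform $L^2$ covering numbers at most $(A/\epsilon)^J$, where $A\ge e$ and $J\ge1$. Its largest empirical deviation has mean at most
$$C\sigma\sqrt{J\log(A/\sigma)/n}+CJ\log(A/\sigma)/n$$
(Chernozhukov et al., 2014, Corollary 5.1). For any class bounded by $1$, the $L^j$ norm of the largest deviation is at most $C_j(\text{mean}+1/n)$ (Ledoux and Talagrand, 1991, Theorem 6.20).

**(F2)** Of two Gaussian vectors in $\mathbb R^N$ with equal means, one with a pointwise larger variogram has a larger expected maximum. If the variograms differ by at most $\eta$, the expected maxima differ by at most $C\sqrt{\eta\log N}$ (Sudakov–Fernique; Chatterjee, 2005).

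The sets $\{\langle w,s\rangle\ge q\}$ have VC dimension at most $d+1$. Hence (F1) applies to their indicators with $A\le C$ and $J\le Cp$ (Haussler, 1995). It also applies to the normalized sizes $x\mapsto\mu\{y:(x,y)\in A\}/K$. Indeed, by Jensen's inequality, their $L^2$ distances under any law of $x$ are at most those of the indicators under the product of that law with $\mu/K$. Differences of such functions are covered as well.

Let $\mathbf G=(G_{\rm tr},\bar G_{\rm tr},G_{\rm te},\bar G_{\rm te})$. We claim that for $\rho\le r\le\delta_0$ and $\rho\le\epsilon\le1$,
$$\Big\|\sup_{\|\theta\|,\|\theta'\|\le r,\ \|\theta-\theta'\|\le\epsilon r}|\mathbf G(\theta)-\mathbf G(\theta')|\Big\|_{L^j}\le C_j\,\epsilon^{1/3}\sqrt{r\rho^3}.\tag{2}$$

Chain through nets of mesh $\epsilon_ir$, where $\epsilon_i=2^{-i}\epsilon$, and stop at the first $\epsilon_i\le\rho$. The nets have at most $(3/\epsilon_i)^{p+1}$ points. By (C2), the summands in a link at level $i$ are bounded and have second moment at most $C\epsilon_ir$. Bernstein's inequality bounds the expected largest link by
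$$C\sqrt{\epsilon_ir\rho^3\log(3/\epsilon_i)}+C\rho^3\log(3/\epsilon_i).$$
These terms sum to at most $C\epsilon^{1/3}\sqrt{r\rho^3}+C\rho^3\log^2(3/\rho)$. The increments below the last net have second moment at most $C\rho r$, so by (F1) they contribute at most
$$C\sqrt{r\rho^4\log(3/\rho)}+C\rho^3\log(3/\rho).$$
Since $r,\epsilon\ge\rho$, this proves (2) for $j=1$. The last part of (F1) gives every $j$.

Put $\psi(t)=\rho^2+\rho\|t\|$. With suprema over $\|t\|\le\delta_0/4$ and $|u|\le2\rho^{5/4}$, define
$$\Gamma=\sup\frac{|\mathbf G(t)|}{\psi(t)},\qquad \Gamma'=\sup\frac{|\mathbf G(t,u)-\mathbf G(t)|}{\psi(t)}.$$
Split the range of $t$ into dyadic shells of outer radius $2^i\rho$, $i\ge0$. Apply (2) with $r=2^{i+1}\rho$, taking $\epsilon=1$ for $\Gamma$ and $\epsilon=\rho^{1/4}$ for $\Gamma'$. Shell $i$ contributes at most $C_j\epsilon^{1/3}2^{-i/2}$, so
$$\|\Gamma\|_{L^j}=O(1),\qquad \|\Gamma'\|_{L^j}=o(1)\qquad\text{for every }j.\tag{3}$$

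For a centered Gaussian field that vanishes at $0$ and has variogram at most $C\|t-t'\|/n$, Dudley's inequality and Gaussian concentration give (2) for all $r>0$ and $0<\epsilon\le1$. The bound on $\Gamma$ then holds with the supremum over all of $\mathbb R^p$. These Gaussian bounds do not require $\rho$ to be small.

### A.2 Proof of the Lemma

Let $S^*=n^{-1/2}(\sqrt{v_S}W+\sqrt{\bar v_S}\bar W)$. The field $t\mapsto S^*(bt)$ has the law of $\sqrt b\,S^*$, while $Q(bt)=b^2Q(t)$. Rescaling $t$ therefore gives
$$\mathbb E\sup(S^*-hQ)=h^{-1/3}n^{-2/3}\mathsf M(v_S,\bar v_S),\qquad \mathsf M(bv,b\bar v)=b^{2/3}\mathsf M(v,\bar v).\tag{4}$$

*Reduction to a net.* We have $|S|\le C\Gamma\psi$. Thus $S-hQ$ is negative beyond radius $C(1+\Gamma)\rho$, and its supremum lies in $[0,C(1+\Gamma)^2\rho^2]$. By (3), restricting to $\|t\|\le R\rho$ changes the supremum by at most $C\rho^2/R$ in $L^1$.

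Restrict further to an $\epsilon R\rho$-net $\mathcal N$ with $|\mathcal N|\le(3/\epsilon)^p$. By (2), this costs at most $C(\epsilon^{1/3}\sqrt R+\epsilon R^2)\rho^2$ in $L^1$. Both reductions also hold for $S^*$. It suffices to work on $\mathcal N$ with $R$ and $\epsilon$ fixed, and afterwards let $\epsilon\to0$ and then $R\to\infty$.

*Replacement by Gaussians.* On $\mathcal N$, write $S=\sum_i\zeta_i$, with one independent centered vector per observation. Let $N_i\in\{n,m\}$ be the size of the sample containing observation $i$. By (C2),
$$|\zeta_{i,t}|\le C/N_i,\qquad \mathbb E\zeta_{i,t}^2\le CR\rho/N_i^2,\qquad \mathbb E|\zeta_{i,t}|^3\le CR\rho/N_i^3.$$
Set $\beta=n\rho^{2/3}$ and
$$F(z)=\beta^{-1}\log\sum_{t\in\mathcal N}e^{\beta(z_t-hQ(t))}.$$
This differs from $\max_t\{z_t-hQ(t)\}$ by at most $\beta^{-1}\log|\mathcal N|=O(\rho^{7/3})$.

Let $\pi_t(z)$ be the normalized terms of the sum, and put $\bar\zeta=\sum_t\pi_t(z)\zeta_t$. Jensen's inequality in the denominator gives $\pi_t(z+b\zeta)\le\pi_t(z)e^{\beta|\zeta_t-\bar\zeta|}$ for $0\le b\le1$. The third directional derivative of $F$ is $\beta^2$ times a third central moment. Hence
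$$\Big|\frac{d^3}{db^3}F(z+b\zeta)\Big|\le8\beta^2\sum_t\pi_t(z)\,|\zeta_t|^3e^{\beta|\zeta_t-\bar\zeta|}.$$

Fix $z$. For $\zeta=\zeta_i$, the right side has mean at most $C\beta^2R\rho/N_i^3$, because $\beta/N_i\to0$. The same bound holds for a centered Gaussian vector with the covariance of $\zeta_i$. To see this, use Cauchy–Schwarz and note that $\zeta_t-\bar\zeta$ is then Gaussian with standard deviation at most $C/N_i$.

Replace the $\zeta_i$ one at a time by such Gaussian vectors. The first two Taylor terms cancel in expectation, so the total error is $O(\beta^2\rho/n^2)=O(\rho^{7/3})$.

By (C3), the variogram of the resulting Gaussian vector is within $o(\rho/n)$ of that of $S^*$. By (F2), passing to $S^*$ costs $o(\sqrt{\rho p/n})=o(\rho^2)$. Together with (4), this proves the first claim.

*Concentration.* The Efron–Stein inequality, followed by Bernstein's inequality and a union bound, gives
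$$\operatorname{Var}\max_{\mathcal N}(S-hQ)\le4\,\mathbb E\max_{t\in\mathcal N}\sum_i\zeta_{i,t}^2\le C\Big(\frac{R\rho}n+\frac{\log|\mathcal N|}{n^2}\Big)=O(\rho^4/p).$$
The reductions above hold in $L^1$, so the second claim follows. ∎

## Appendix B. Preliminary Lemmas for the Theorems

### B.1 Expansions for Coverage and Set Size

Define
$$Z=(\kappa-\iota+\iota\ell)G_{\rm tr}-(1-\ell)\bar G_{\rm tr}-\iota\ell G_{\rm te}-\ell\bar G_{\rm te},$$
$$H=G_{\rm tr}-G_{\rm te},\qquad H'=(\iota-\kappa)G_{\rm te}+\bar G_{\rm te}.$$
Then $(v_Z,\bar v_Z)=(v,\bar v)$. Let $\hat t$ correspond to $\hat w$, and write $\approx$ for equality up to $o(\rho^2)$ in $L^2$.

**Lemma 2.** *There are numbers $\rho\ll\delta_n\to0$ and a random vector $\tilde t$ with $\|\tilde t\|\le\delta_n$ such that $\mathbb P(\tilde t\ne\hat t)=O(\rho^5)$, all moments of $\|\tilde t\|/\rho$ are bounded, and*
$$(Z-Q)(\tilde t)\approx\sup_{\|t\|\le\delta_n}(Z-Q)(t),\tag{5}$$
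$$P_{\rm te}(\hat A)\approx k/n+(P_{\rm te}-P_{\rm tr})(A_0)-H(\tilde t),\tag{6}$$
$$(\nu_{\rm te}-\kappa P_{\rm te})(\hat A)\approx(\nu_{\rm te}-\kappa P_{\rm te})(A_0)+Q(\tilde t)+H'(\tilde t).\tag{7}$$
*Equations (6) and (7) remain true, with $k'$ in place of $k$, if the final threshold uses any random rank $k'$ satisfying $|k'/n-1+\alpha|<\rho^{5/4}$.*

*Proof.* Let $\mathcal G$ be the event that, on both samples, the empirical coverage and size of every set $\{\langle w,s\rangle\ge q\}$ are within $\rho^{5/4}$ of their means. By (F1), the largest deviation is $O(\rho^{3/2})$ in every $L^j$. Hence $\mathbb P(\mathcal G^c)=O(\rho^5)$. Put $\tilde t=\hat t\,\mathbf 1_{\mathcal G}$. All terms in (5)–(7) are bounded, so we may work on $\mathcal G$.

*Thresholds.* For every $t$, the training coverage of $A_{t,u}$ is below $k/n$ at $u=-2\rho^{5/4}$ and above it at $u=2\rho^{5/4}$. By (C0), the calibrated set for $s_t$ is $A_{t,\hat u(t)}$ for some $\hat u(t)\in(-2\rho^{5/4},2\rho^{5/4}]$. Now
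$$P_{\rm tr}(A_{t,u})=P_{\rm tr}(A_0)+u+G_{\rm tr}(t,u).$$
This is at least $k/n$ at $u=\hat u(t)$ and less than $k/n$ for smaller $u$. Therefore, for $\|t\|\le\delta_0/4$,
$$\big|\hat u(t)-k/n+P_{\rm tr}(A_0)+G_{\rm tr}(t)\big|\le\Gamma'\psi(t).\tag{8}$$
The argument is pathwise and allows ties. It applies equally to $k'$.

*Localization.* Comparing (1) at $\hat t$ and at $0$ gives $L(\hat t,\hat u(\hat t))\le L^*+O(\rho^{5/4})$. By (C0), $\|\hat t\|\le\delta_n$ for a deterministic $\delta_n\to0$. Enlarge $\delta_n$ so that $\delta_n\gg\rho$.

For $\|t\|\le\delta_n$, condition (C1) gives
$$L(t,\hat u(t))=L^*+\kappa\hat u(t)+Q(t)+o(\rho^2+\|t\|^2).\tag{9}$$
The size of a prediction set is $\iota D+\bar D$. By (8) and (9), the objective (1) thus equals a term free of $t$ plus
$$Q(t)-Z(t)+r(t),\qquad |r(t)|\le C\Gamma'\psi(t)+o(\rho^2+\|t\|^2).$$
Compare $\hat t$ with $0$ again, using $|Z|\le C\Gamma\psi$ and $1/n=o(\rho^2)$. This yields $\|\hat t\|\le R\rho$, where $R=C(1+\Gamma+\Gamma')$ has bounded moments by (3).

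*Conclusion.* With $C$ large, $Z-Q$ is negative beyond radius $R\rho$. Within that radius, $\sup|r|\le(C\Gamma'+o(1))(1+R)^2\rho^2\approx0$. This proves (5). Equations (6) and (7) follow from (8) and (9) at $\hat t$, after replacing $\mathbf G(\hat t,\hat u(\hat t))$ by $\mathbf G(\hat t)$ at a cost of $\Gamma'\psi(\hat t)\approx0$. ∎

### B.2 The Gaussian Maximum in High Dimension

We use the following form of the ground state formula (Chen and Sen, 2017, Theorem 1; Jagannath and Tobasco, 2017).

**(F3)** Let $\xi(q)=\sum_{j\ge1}c_jq^j$ be a polynomial with nonnegative coefficients. Let $X$ be the centered Gaussian field on the unit sphere of $\mathbb R^p$ with covariance $\xi(\langle t,t'\rangle)$. Then
$$\frac{\mathbb E\max X}{\sqrt p}\to\mathcal P(\xi)=\frac12\inf_\phi\Big\{\xi'(0)\phi(0)+\int_0^1\Big(\xi''\phi+\frac1\phi\Big)\Big\},$$
where $\phi$ ranges over positive, continuous, nonincreasing, concave functions on $[0,1]$.

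The sources use a deterministic external field of strength $\sqrt{c_1}$ in place of the linear term. The two forms are equivalent by rotation invariance and the law of large numbers.

**Lemma 3.** *Let $V$ be as in Example 2. Let $W_0$ be the centered Gaussian field with $W_0(0)=0$ and variogram $\sqrt{\pi/2}\,\mathbb E|\langle t-t',V\rangle|$. As $p\to\infty$,*
$$\mathbb E\sup_t\{W_0(t)-\|t\|^2/2\}\sim9\cdot2^{-8/3}p^{2/3}.$$

*Proof. Step 1: the variational problem.* Let $\xi(q)=1-\sqrt{1-q}$. Its Taylor coefficients $c_j$, $j\ge1$, are positive and sum to $1$. Let $\xi_J$ be its truncation at degree $J\ge2$. We have $q\xi''(q)\le\xi'(q)$ for $q\le q_0=2/3$, with equality at $q_0$. We claim that
$$\mathcal P(\xi_J)\to\sqrt{q_0\xi'(q_0)}+\int_{q_0}^1\sqrt{\xi''}=3^{-1/4}+2\cdot3^{-1/4}=3^{3/4}.\tag{10}$$

For the upper bound, take
$$\phi(q)=\xi''(\max(q,q_0))^{-1/2}+\epsilon=2\min(1-q,1/3)^{3/4}+\epsilon.$$
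This function is admissible. Let $\epsilon\to0$ and then use $\xi_J''\le\xi''$ to get $\mathcal P(\xi_J)\le3^{3/4}$.

For the lower bound, put $b=\xi_J'(q_0)/q_0$. Comparing coefficients gives $q\xi_J''-\xi_J'\le q\xi''-\xi'\le0$ on $[0,q_0]$. So $\xi_J'(q)/q$ decreases there, and $\eta(q)=\xi_J'(q)-bq$ is nonnegative there, with $\eta(q_0)=0$. For admissible $\phi$, integration by parts gives
$$\xi_J'(0)\phi(0)+\int_0^{q_0}(\xi_J''-b)\phi=-\int_0^{q_0}\eta\,d\phi\ge0.$$
The arithmetic–geometric mean inequality now yields
$$\mathcal P(\xi_J)\ge q_0\sqrt b+\int_{q_0}^1\sqrt{\xi_J''}.$$
Monotone convergence proves (10).

*Step 2: Gaussian $V$.* In this case $W_0$ is Lévy's Brownian field, with variogram $\|t-t'\|$. On the unit sphere, the field with covariance $\xi$ has variogram $\sqrt2\|t-t'\|$. It is the sum of independent fields with covariances $\xi_J$ and $\xi-\xi_J$. The second has variogram at most
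$$\min\{\sqrt2\|t-t'\|,\ 4(1-\xi_J(1))\}.$$
By Dudley's inequality, its expected maximum divided by $\sqrt p$ tends to zero as $J\to\infty$, uniformly in $p$. So (F3) and (10) show that the expected maximum of Lévy's field on the sphere is $(e_*+o(1))\sqrt p$, where
$$e_*=2^{-1/4}3^{3/4}.$$

The unit ball $B$ contains the sphere. Also, $t\mapsto(t,\sqrt{1-\|t\|^2})$ maps $B$ into the unit sphere of $\mathbb R^{p+1}$ without decreasing distances. By (F2),
$$\mathbb E\sup_BW_0\sim e_*\sqrt p.\tag{11}$$

*Step 3: general $V$.* Let $B_\infty=\{t\in B:\|t\|_\infty\le p^{-1/4}\}$. Every $t\in B$ is a point of $B_\infty$ plus a point of $B$ with at most $\sqrt p$ nonzero coordinates. For fixed $\epsilon$, these sparse points have an $\epsilon$-net of size $e^{o(p)}$.

For each $z$ in that net, stationarity of increments shows that $\sup_{t\in B_\infty}W_0(z+t)$ has mean $\mathbb E\sup_{B_\infty}W_0$. Its fluctuations are sub-Gaussian with bounded variance proxy. Maximizing over $z$ therefore adds $o(\sqrt p)$. Rounding to the net adds at most $C\epsilon^{1/3}\sqrt p$, by the Gaussian form of (2). Hence
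$$\mathbb E\sup_BW_0=\mathbb E\sup_{B_\infty}W_0+o(\sqrt p).$$
The same holds for Lévy's field.

The Wasserstein distance between $\langle t,V\rangle$ and $N(0,\|t\|^2)$ is at most $\sum_j|t_j|^3\mathbb E|V_j|^3/\|t\|^2\le C\|t\|_\infty$ (Goldstein, 2010). So on $B_\infty$ the two variograms differ by $O(p^{-1/4})$. Apply (F2) on an $\epsilon$-net of $B_\infty$ and let $\epsilon\to0$. This proves (11) for general $V$.

*Step 4: the radius.* Put $M(z)=p^{-2/3}\sup_{\|t\|\le zp^{1/3}}W_0(t)$. By scaling, (11) and Gaussian concentration, $M(z)\to e_*\sqrt z$ in $L^1$ for each $z$. Since $M$ is monotone, the supremum of the error over any bounded interval also tends to zero in $L^1$.

The quantity in the lemma is $p^{2/3}\,\mathbb E\sup_{z\ge0}\{M(z)-z^2/2\}$. As in Appendix A.2, restricting to $z\le R$ changes this expectation by at most $C/R$. Its limit is therefore
$$\max_{z\ge0}\{e_*\sqrt z-z^2/2\}=\tfrac32(e_*/2)^{4/3}=9\cdot2^{-8/3}.\qquad∎$$

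## Appendix C. Proof of the Theorems

### C.1 Proof of Theorem 1

Put $M_n=n^{-2/3}\mathsf M(v,\bar v)$. The Gaussian form of (3) gives $M_n\le C\rho^2$. A ball of radius $r$ contains $2^p$ points at mutual distance at least $r/2$. Since $v\ge(\kappa-\iota)^2\ge c$, Sudakov's minoration gives $M_n\ge c\sqrt{r\rho^3}-Cr^2$. Taking $r$ to be a small multiple of $\rho$ shows that $M_n\asymp\rho^2$.

Taking expectations in (6) and (7) gives
$$\Delta=\mathbb EH(\tilde t)+o(\rho^2),\qquad \mathcal E=\mathbb EQ(\tilde t)+\mathbb EH'(\tilde t)+o(\rho^2).\tag{12}$$
By (5) and Lemma 1, $\mathbb E(Z-Q)(\tilde t)=M_n+o(\rho^2)$. Bounding $(S-hQ)(\tilde t)$ by its supremum, we obtain, for all $S$ and $h$ as in Lemma 1,
$$\mathbb E(S-Z)(\tilde t)-(h-1)\,\mathbb EQ(\tilde t)\le h^{-1/3}n^{-2/3}\mathsf M(v_S,\bar v_S)-M_n+o(\rho^2).\tag{13}$$

*(a)* The upper bound follows from $|H|\le C\Gamma\psi$, (3) and Lemma 2. For the lower bound, take $h=1$ and $S=Z+\epsilon H$. Then $\bar v_S=\bar v$ and
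$$v_S=v_\epsilon:=v+2\epsilon\chi+\epsilon^2(1+n/m).$$
For each fixed $\epsilon$, (12) and (13) give
$$\epsilon\Delta\le n^{-2/3}\{\mathsf M(v_\epsilon,\bar v)-\mathsf M(v,\bar v)\}+o(\rho^2).\tag{14}$$
We have $\chi\ge\kappa-\iota\ge c$ and $va+\bar v\bar a\le Ca$. So a small fixed $\epsilon<0$ gives
$$v_\epsilon a+\bar v\bar a\le(1-c')(va+\bar v\bar a)$$
for a constant $c'>0$. By (F2) and (4), the right side of (14) is at most $\{(1-c')^{2/3}-1\}M_n+o(\rho^2)$. Dividing by $\epsilon$ proves the lower bound.

*(b)* Taking $S=Z$ in (13) gives
$$(h-1)\,\mathbb EQ(\tilde t)\ge(1-h^{-1/3})M_n-o(\rho^2).$$
Let $n\to\infty$, and then let $h\to1$ from each side. This yields $\mathbb EQ(\tilde t)\sim M_n/3$.

Next take $h=1$ and $S=Z+\epsilon H'$. Direct calculation gives
$$v_Sa+\bar v_S\bar a=va+\bar v\bar a+2\epsilon\ell\,\frac nm\{\iota(\kappa-1)a-\bar a\}+O(\epsilon^2)\,a.$$
The term linear in $\epsilon$ vanishes if $\ell=0$ or the model is balanced. Then (F2), (4) and (13) give $\epsilon\,\mathbb EH'(\tilde t)\le C\epsilon^2\rho^2+o(\rho^2)$ for both signs of $\epsilon$. Hence $\mathbb EH'(\tilde t)=o(\rho^2)$, and (12) proves (b).

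*(c)* The function $\mathsf M$ no longer depends on $n$. It is a finite convex function of the two field multipliers, so it is continuous.

A continuous Gaussian field on $\mathbb R^p$ whose increments have nonzero variance has at most one maximizer almost surely (Kim and Pollard, 1990, Lemma 2.6). Our field tends to $-\infty$ at infinity, so $\tau$ exists and is unique. The supremum is therefore differentiable in $\sqrt v$, with derivative $W(\tau)$. Convexity allows differentiation under the expectation, which gives
$$\partial_v\mathsf M=\mathbb EW(\tau)/(2\sqrt v).$$
Multiply (14) by $n^{2/3}$, let $n\to\infty$, and then let $\epsilon\to0$ from each side. The limit of $n^{2/3}\Delta$ is $2\chi\,\partial_v\mathsf M$, as claimed. ∎

### C.2 Proof of Theorem 2

Balance and (4) give, for all $v'\ge0$,
$$\mathsf M(v',\bar v)=\{v'+\iota(\kappa-1)\bar v\}^{2/3}\mathsf M(1,0).$$
Expanding the definitions shows that $v+\iota(\kappa-1)\bar v=\kappa^2\omega$ and $\chi=\kappa\omega'$. Theorem 1(b) now gives $\mathcal E\sim\kappa\omega^{2/3}e_n$.

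Since $\omega$ is bounded away from zero, the main term on the right of (14) equals
$$4\epsilon\,\omega'\omega^{-1/3}e_n+O(\epsilon^2\rho^2).$$
Using both signs of $\epsilon$ gives the formula for $\Delta$.

Finally, we have the pathwise bound
$$\epsilon H(\tilde t)\le\sup_{\|t\|\le\delta_n}(Z+\epsilon H-Q)(t)-(Z-Q)(\tilde t).$$
If $p\to\infty$, then by (5) and Lemma 1 the right side is within $o(\rho^2)$ of the same main term in $L^1$. Using both signs again gives $H(\tilde t)=\Delta+o_P(\rho^2)$. Substitute this into (6). ∎

### C.3 Proof of Theorem 3

Write $f=f(q^*)$. By Proposition 1, $W$ has the law of $(f\sqrt{2/\pi})^{1/2}W_0$, and $Q(t)=\kappa\gamma f\|t\|^2/2$. Rescaling as in (4) and applying Lemma 3 gives
$$\mathsf M(1,0)\sim\big(f\sqrt{2/\pi}\big)^{2/3}(\kappa\gamma f)^{-1/3}\cdot9\cdot2^{-8/3}p^{2/3}.$$
Multiply by $\frac43\kappa^{1/3}n^{-2/3}$ and use $p\sim d$. ∎

### C.4 Proof of Theorem 4

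*(a)* Let $1-\alpha+u$ be the population coverage of the recalibrated set. Given the tuning sample, it has the law $\mathrm{Beta}(k_3,n_3+1-k_3)$, where $k_3=\lceil(n_3+1)(1-\alpha)\rceil$. Hence $0\le\mathbb Eu=O(1/n_3)$ and $\mathbb Eu^2=O(1/n_3)$. This gives the claim about $\Delta=-\mathbb Eu$.

Apply Lemma 2 to the tuning sample. The event $|u|>\delta_0$ has probability $O(1/n_3)$, so (C1) gives
$$\mathcal E=\mathbb EQ(\tilde t)+o(\rho^2)+O(\rho\,n_3^{-1/2}+n_3^{-1}).$$
The last term is $o(\rho^2)$. By Appendix C.1, $\mathbb EQ(\tilde t)\sim\frac13n_1^{-2/3}\mathsf M((\kappa-\iota)^2,1)$. Compare this with Theorem 1(b) at sample size $n$.

*(b)* Let $\Delta_n$ be the loss of EFCP with $n$ training points. In the same model, Theorem 1(c) or Theorem 2 gives $\Delta_{n/2}\sim2^{2/3}\Delta_n$. Before clipping, therefore, $\mathbb E\hat\Delta=\Delta_n+o(\rho^2)$.

Apply (6) to each half, with the other half as its test sample. The two terms $(P_{\rm te}-P_{\rm tr})(A_0)$ cancel, so the unclipped estimate is $O(\rho^2)$ in $L^2$. Clipping at $\rho^{3/2}$ changes its mean by $O(\rho^{5/2})$.

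For large $n$, the rank $k'=k+\lceil n\hat\Delta\rceil$ is allowed in Lemma 2. Equation (6) then gives coverage
$$1-\alpha+\mathbb E\hat\Delta-\Delta_n+o(\rho^2)=1-\alpha+o(\rho^2).$$
The right side of (7) does not depend on the rank, so $\mathcal E\sim\mathcal E_{\rm EF}$. ∎

## Appendix D. Proof of Proposition 1

*Example 1.* The coverage and size of $\{U+\langle t,V\rangle\ge q\}$ are $C^2$ near $(t,q)=(0,q^*)$, and the coverage has negative derivative in $q$. By the implicit function theorem, the threshold $q(\theta)$ and the size $L(\theta)$ are $C^2$. Taylor's theorem gives (C1). Here $\kappa>1$ because wrong labels have positive density at $q^*$.

A pair lies in $A_\theta\triangle A_{\theta'}$ when $U$ falls between $q(\theta)-\langle t,V\rangle$ and $q(\theta')-\langle t',V\rangle$. This gives (C2). Write $q(t,0)=q^*+\langle t,z_0\rangle+O(\|t\|^2)$. For $\|t\|,\|t'\|\le\delta$, the true label changes membership with probability $a(t-t')+O(\delta^2)$, where
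$$a(t)=\int f(q^*\mid V)\,|\langle t,V-z_0\rangle|\,dP$$
and $f(\cdot\mid V)$ is the conditional density of $U$. This is a norm because $V$ is not confined to a hyperplane. The same calculation under $\nu-P$ defines $\bar a$.

Two given labels both change membership with probability $O(\delta^2)$. The increments of $D$ and $\bar D$ have means $O(\delta)$. These facts give (C3).

*Example 2.* Let $F(q)=\int_q^\infty f$ and $G(q)=\int_q^\infty g$. The set $\{s_t\ge q\}$ has coverage $\mathbb EF(q-\langle t,V\rangle)$ and size $\mathbb EG(q-\langle t,V\rangle)$.

The coverage is continuous and strictly decreasing in $q$, Lipschitz in $t$, and equal to $F(q)+O(\|t\|^2)$. Near $(0,q^*)$, its derivative in $q$ is bounded away from zero. Hence $q(\theta)$ is locally Lipschitz, and $q(t,u)=q^*+O(\|t\|^2+|u|)$. All constants are free of $p$.

Put $\Psi=G-\kappa F$. Since $\Psi'=g(\kappa f/g-1)$, this function strictly decreases up to $q^*$ and strictly increases afterwards, with $\Psi''(q^*)=\kappa\gamma f(q^*)$. With $\zeta=q(t,u)-q^*-\langle t,V\rangle$,
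$$L(t,u)-L^*-\kappa u=\mathbb E\Psi(q^*+\zeta)-\Psi(q^*).$$
We have $\mathbb E\zeta^2=\|t\|^2+(q(t,u)-q^*)^2$, and Rosenthal's inequality gives $\mathbb E|\zeta|^3\le C(\mathbb E\zeta^2)^{3/2}$. Taylor's theorem now gives (C1) with the stated $Q$. Also $\kappa>1$, since $f/g\le1$ is strictly increasing.

The Paley–Zygmund inequality gives $\mathbb P(|\zeta|\ge\|t\|/2)\ge c$ for all $t$. Together with the shape of $\Psi$, this proves the separation in (C0).

Next,
$$P(A_\theta\triangle A_{\theta'})=\mathbb E\big|F(q(\theta)-\langle t,V\rangle)-F(q(\theta')-\langle t',V\rangle)\big|,$$
and the same identity holds for $\nu$ with $G$ in place of $F$. This gives (C2). For $u=u'=0$ and $\|t\|,\|t'\|\le\delta$, the two expressions equal $f(q^*)$ and $g(q^*)$ times $\mathbb E|\langle t-t',V\rangle|$, up to $O(\delta^2)$.

Conditioning on $V(X,\cdot)$ and using the bounded joint densities shows that two labels both change membership with probability $O(\delta^2)$. Thus (C3) holds with $\bar a=(\kappa-1)a$. Finally, $\mathbb E|\langle t,V\rangle|\asymp\|t\|$ by the second and third moment bounds. ∎
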